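# A Sharp Connectivity Threshold for Distributed Storage With Pairwise Secret Keys

Claude

*Autonomous unpublished manuscript*

**Abstract.** A user stores a file on $L$ servers so that any $t$ of them can recover it, while any $z$ passively colluding servers learn at most a fraction $\alpha<1$ of it. All communication is public, and the only shared secrets are independent keys placed on the edges of a known graph. Keshvari and Chou solved the case of a star centered at the user. In a general graph, shares must be relayed by servers that may belong to the coalition. For long keys of equal length $n$, we show that the largest file size supported by every $\kappa$-vertex-connected graph, whatever the number of servers, is within an absolute constant factor of
$$\min\left(\frac{[\kappa/2-z]^+(t-z)}{(1-\alpha)t},\ \frac{\kappa}{2}\right)n .$$
Connectivity $z+1$ is known to make storage possible. We show that connectivity $2z+1$ is what guarantees that it scales. For fixed $t,z,\alpha$, every $(2z+1)$-connected graph stores a long file with $O(L)$ key bits per file bit, whereas some $2z$-connected graphs require $\Omega(L^2)$, even with unlimited interactive public discussion.

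**Index Terms:** Distributed storage, secret sharing, pairwise keys, colluding relays, vertex connectivity.

## I. Introduction

Secret sharing [3], [4] protects a stored file against the compromise of some servers, provided that the shares reach the servers privately. Chou [2] and Keshvari and Chou [1] account for this delivery by giving the user only a public channel and an $n$-bit key with each server. They prove that the largest file has $\min(\frac{t-z}{1-\alpha},t)\,n$ bits, and that it is optimal to generate the shares first and encrypt them afterwards.

That model requires a direct key with every server. When keys are established between neighboring sites, as in quantum key distribution networks, most servers can be reached only through other servers, and these are the parties against which the file is being protected. We study the cost of storage in this situation. The keys lie on the edges of a graph, and all nodes may talk publicly for any number of rounds.

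Our main result, Theorem 4, determines the storage rate guaranteed by vertex connectivity $\kappa$. The upper and lower bounds differ by a factor of at most $14$ for all $\kappa$, $t$, $z$, and $\alpha<1$. The guaranteed rate is positive exactly when $\kappa\ge 2z+1$, and tolerating leakage does not move this threshold. Above the threshold, the guaranteed rate is attained up to the constant factor by generating ordinary shares and then distributing them with a linear code and one-time pads. Throughout, the servers follow the protocol, the graph is known, and the keys may be long compared with $L$.

### A. Comparison With Previous Work [1], [5]

In [1], no share passes through another server, and the converse examines one coalition at a time. Such arguments can be far from tight in a network. On a cycle with $t=2$, $z=1$, and $\alpha=0$, removing any one server leaves a path with secret-key capacity $n$, yet we show that the storage capacity is exactly $n/(L-1)$. Our converse adds up the constraints imposed by many coalitions, using a quantity that public discussion cannot increase.

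The closest work is that of Shah, Rashmi, and Ramchandran [5], who study threshold secret sharing over a network of private links. It follows from [6] that the task is feasible when each server is adjacent to the user or is joined to the user by $z+1$ internally disjoint paths. Sending the shares one by one along such paths can cost $\Theta(L^2)$. The algorithm of [5] costs $O(L)$, but it needs an ordering in which every server not adjacent to the user has $z+1$ earlier neighbors. That condition fails, for instance, in every graph of girth at least five in which some server is not adjacent to the user. For graphs without such an ordering, [5] proposes heuristics.

We show that $2z+1$ disjoint paths always suffice for linear cost, and that with $2z$ paths quadratic cost can be necessary for every protocol. Unlike the algorithm of [5], ours uses global knowledge of the graph and long files.

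### B. Comparison With Other Related Work

Our keys form the pairwise independent network of [7], a special case of the source model of [8]. Keys recoverable by coalitions were considered in [9]. The relation between key relay and secure network coding is studied in [10]. Key distribution in directed networks with eavesdropping nodes is treated under connectivity assumptions in [11], [12]. Connectivity $2z+1$ is also the threshold for transmission against *active* adversaries [6]. Here the adversary is passive, and the threshold concerns the rate rather than feasibility.

Our converse follows the monotone method of [8], [13]. The quantity that we track, and its evaluation along a ring, are new to our knowledge. Our scheme combines element-connectivity reduction [14], [15], hypergraph orientation [16], and secure linear multicast [18], [19]. The factor $1/2$ is the one familiar from multicast in undirected networks [17]. We also borrow the ideas of random committees [20] and random dominating sets [21]. The new step is to share the coefficients of a secret sharing polynomial among many sparse random committees, so that each server is next to more committees than any coalition can infiltrate.

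### C. Paper Organization

Section II defines the model. Section III states the main results and gives the coding scheme. Section IV treats unequal keys, and Section V concludes. The converse proofs and the construction of the multicast code are in the appendices.

## II. Problem Statement

*Notation:* Let $[x]^+\triangleq\max(0,x)$. For a set $\mathcal U$, write $X_{\mathcal U}\triangleq(X_u)_{u\in\mathcal U}$.

The servers are indexed by $\mathcal L\triangleq\{1,\dots,L\}$, and the user is node $0$. A *key network* $G$ is a graph on $\mathcal V\triangleq\{0\}\cup\mathcal L$ with an integer key length $n_e\ge0$ on each edge $e$. Fix integers $1\le z<t\le L$ and a rational $\alpha\in[0,1)$.

**Definition 1.** A storage strategy with block length $N$ consists of

- a file $F$, uniform over $\{0,1\}^r$ and known to the user;
- for each edge $e$, a uniform key $K_e$ of $Nn_e$ bits, known to both ends of $e$;
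- finite local randomness at each node.

These variables are mutually independent, and $X_v$ denotes those known to node $v$. The strategy operates as follows.

1. The nodes speak publicly in a fixed order, for finitely many rounds. A message from $v$ is a function of $X_v$ and the earlier messages. The transcript is denoted by $M$.
2. Server $l$ stores a function $S_l$ of $(M,X_l)$.

**Definition 2.** The capacity $C(G;\alpha,t,z)$ is the supremum of $r/N$ over all strategies such that, for all $\mathcal A,\mathcal U\subseteq\mathcal L$ with $|\mathcal A|\ge t$ and $|\mathcal U|\le z$,
$$H(F|S_{\mathcal A})=0,\qquad\text{(Reliability)}\tag{1}$$
$$I(F;M,X_{\mathcal U})\le\alpha r,\qquad\text{(Privacy leakage)}\tag{2}$$
$$I(F;M)=0.\qquad\text{(Security)}\tag{3}$$

These are the requirements of [1]. Our converses use (1) only through $H(F|M,X_{\mathcal A})=0$. By Fano's inequality, they also hold when the error probability and the normalized excess leakage vanish as $N\to\infty$.

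Any protocol that sends at most $Nn_e$ bits over a private link on each edge $e$, counting both directions, becomes a strategy through one-time pads. Then (3) holds, and a coalition learns nothing beyond what it would see in the private-link protocol.

**Definition 3.** The *guaranteed capacity* $C^*_\kappa(\alpha,t,z)$ is the infimum of $C(G;\alpha,t,z)$ over all $\kappa$-vertex-connected graphs with any number $L\ge t$ of servers and with $n_e=n$ on every edge.

## III. Main Results

### A. Impossibility Results

Let $\kappa\ge2z$, and let $m\ge4$ be even. The *ring* $G_{\kappa,m}$ consists of $m$ cliques $\mathcal V_1,\dots,\mathcal V_m$, each with $\max(\kappa,t)+1$ nodes, arranged in a circle. Consecutive cliques are joined by $\lfloor\kappa/2\rfloor$ edges. If $\kappa$ is odd, opposite cliques are also joined by one edge. No two of these $m\kappa/2$ connecting edges share an end, and the user is not an end of any of them.

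**Theorem 1** (Converse for rings). *The graph $G_{\kappa,m}$ is $\kappa$-vertex-connected. If all its key lengths equal $n$, then, with $\delta_m\triangleq\frac{\kappa}{2(m-1)}$,*
$$C(G_{\kappa,m};\alpha,t,z)\le\min\left(\frac{\kappa/2-z+\delta_m}{(1-\alpha)\lfloor t/(t-z)\rfloor},\ \frac\kappa2+\delta_m\right)n .$$

*Proof.* See Appendix A. ∎

For $\kappa=2z$, Theorem 1 says that the capacity decays at least as fast as $1/L$, although every server keeps $z$ disjoint paths to the user after any $z$ other servers are removed. For the simplest ring-shaped network the decay can be found exactly.

**Theorem 2** (Cycle). *If $G$ is a cycle through the user and $L\ge2$ servers, with all key lengths equal to $n$, then $C(G;0,2,1)=n/(L-1)$.*

*Proof.* See Appendix B. ∎

### B. Capacity Result

The achievability result allows unequal keys.

**Definition 4.** A key network is *$(\kappa,n)$-connected* if, for each server $l$, there are $\kappa n$ paths from the user to $l$, not necessarily distinct, such that each edge $e$ lies on at most $n_e$ of them and each server other than $l$ lies on at most $n$ of them.

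By Menger's theorem, a $\kappa$-vertex-connected graph with all key lengths equal to $n$ is $(\kappa,n)$-connected.

**Theorem 3** (Achievability). *Let $G$ be $(\kappa,n)$-connected with $\kappa>2z$. For a rational $q\in(0,1)$, define*
$$\theta\triangleq q^z-q^{\kappa+1},\qquad R\triangleq\theta\,\frac{(\kappa/2-z)(t-z)}{t+1}\,n .$$
*Then*
$$C(G;\alpha,t,z)\ge\left(\frac{1-\alpha}{R}+\frac{2\alpha}{\kappa n}\right)^{-1}.$$

The bound does not depend on $L$. A rational $q$ slightly below $4^{-1/(\kappa+1)}$ satisfies $q^{\kappa+1}\le1/4$, and it satisfies $q^z>1/2$ because $z<(\kappa+1)/2$. Since also $1-4^{-1/(\kappa+1)}\le\ln4/(\kappa+1)$, we can choose $q$ such that
$$\theta\ge 1/4\quad\text{and}\quad(1-q)\kappa<2.\tag{4}$$

**Theorem 4** (Guaranteed capacity). *For all $\kappa\ge1$, $1\le z<t$, and rational $\alpha\in[0,1)$,*
$$\frac{\Phi}{7}\le C^*_\kappa(\alpha,t,z)\le2\Phi,\qquad\text{where}\quad\Phi\triangleq\min\left(\frac{[\kappa/2-z]^+(t-z)}{(1-\alpha)t},\ \frac\kappa2\right)n .$$
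*In particular, $C_\kappa^*>0$ if and only if $\kappa\ge2z+1$. Moreover, if $\alpha=0$ and $t-z$ divides $t$, then $C^*_\kappa/\Phi\to1$ as $t\to\infty$ and $\kappa/z\to\infty$.*

*Proof.* If $\kappa\le2z$, then $G_{2z,m}$ is $\kappa$-connected, and Theorem 1 with $m\to\infty$ gives $C_\kappa^*=0=\Phi$.

Let $\kappa>2z$. The upper bound follows from Theorem 1 with $m\to\infty$, because $\lfloor x\rfloor\ge x/2$ for $x\ge1$. For the lower bound, (4) and $t\ge2$ give $R\ge(\kappa/2-z)(t-z)n/(6t)$. Hence $(1-\alpha)/R\le6/\Phi$. Since $2\alpha/(\kappa n)\le1/\Phi$, Theorem 3 gives $C^*_\kappa\ge\Phi/7$.

Under the last hypotheses, the same two theorems give $\theta\frac{t}{t+1}\Phi\le C_\kappa^*\le\Phi$. Taking $q$ close to $1-1/\sqrt{\kappa z}$ makes $\theta$ tend to $1$. ∎

When $\kappa\ge4z$, Theorem 4 says that the guaranteed capacity is, up to an absolute constant, the star capacity of [1] multiplied by $\kappa/t$. At the threshold $\kappa=2z+1$, with $t=z+1$ and $\alpha=0$, it is $\Theta(n/z)$.

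### C. Proof of Theorem 3

We describe a protocol over private links. Symbols belong to a field $\mathbb F$ of characteristic two, chosen large enough and independently of the parameter $N$ below.

#### 1) Review of ramp secret sharing

In the $(\tau,\zeta)$ ramp scheme [3], [4], one forms a polynomial of degree less than $\tau$. Its top $\tau-\zeta$ coefficients are the secret, and its other $\zeta$ coefficients are uniformly random. The shares are its values at distinct points. Coefficients may be vectors. Interpolation gives two properties.

- **(R1)** Any $\tau$ shares determine the secret.
- **(R2)** For any $\zeta$ positions, some choice of the random coefficients makes the shares in these positions zero. This choice is a linear function of the secret.

#### 2) Multicast to a trusted set

The next lemma delivers one message to a set $\mathcal T$ of nodes, and protects it against coalitions that avoid $\mathcal T$. A protocol is called *linear* if every transmitted symbol is a fixed linear function of the message and of the user's uniform randomness.

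**Lemma 1.** *Let $G$ be $(\kappa,n)$-connected, let $0\le z<\kappa/2$, and let $|\mathbb F|>2^L$. There is an integer $N_0$ with the following property. For each sufficiently large multiple $N$ of $N_0$ and each $\mathcal T\subseteq\mathcal V$ containing $0$, a linear protocol delivers a message of*
$$b\triangleq(\kappa/2-z)nN-\kappa nLN_0/2$$
*symbols from the user to all nodes of $\mathcal T$, in such a way that:*

- **(P1)** *each edge $e$ carries at most $n_eN$ symbols;*
- **(P2)** *the user receives nothing, each server in $\mathcal T$ receives at most $\kappa nN/2$ symbols, and each other server receives at most $nN$ symbols;*
- **(P3)** *for each set $\mathcal U$ of $z$ servers disjoint from $\mathcal T$ and each message, some value of the user's randomness makes all symbols received by $\mathcal U$ zero.*

*Proof.* See Appendix C. ∎

#### 3) Coding scheme and analysis

We first treat $\alpha=0$.

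*Committees.* For each server $l$, take the $\kappa n$ paths of Definition 4 and write down the node that precedes $l$ on each path, placing equal nodes consecutively. Deal this sequence cyclically into $n$ lists of $\kappa$ entries. A server occurs at most $n$ times in the sequence, and hence at most once in each list. A node $u$ occurs at most $n_{\{u,l\}}$ times in all.

Consider the following random experiment.

1. Each server is *active* independently with probability $1-q$. The *committee* $\mathcal T$ consists of the user and the active servers.
2. Each server $l$ picks one of its $n$ lists uniformly and orders it uniformly. An entry that is a server is active if that server is active. Each entry equal to the user is declared active independently with probability $1-q$.
3. If $l$ is inactive and its list has an active entry, then the first such entry is the *helper* of $l$.

A helper is a neighbor of $l$ that belongs to $\mathcal T$. Call $l$ *served* if it is active or has a helper. Given the list, its $\kappa$ entries and $l$ itself are active independently. Therefore, for $|\mathcal U|=z$,
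$$\mathbb P[l\text{ is served}]=1-q^{\kappa+1},\qquad \mathbb P[\mathcal U\cap\mathcal T\ne\emptyset]=1-q^z.\tag{5}$$
By symmetry among the entries of a list,
$$\mathbb P[u\text{ is the helper of }l]\le\frac{n_{\{u,l\}}}{\kappa n}.\tag{6}$$

All probabilities in the experiment are rational, so it can be realized on a finite set $\Omega$ with the uniform distribution. The scheme performs one *run* for every $\omega\in\Omega$, with committee $\mathcal T_\omega$. Thus (5) and (6) describe fractions of runs, and nothing in the schedule is random or secret.

*Coding scheme.* The file consists of $(t-z)\theta|\Omega|b$ symbols.

1. The user applies the $(t,z)$ ramp scheme to the file. This gives a polynomial $P(x)=\sum_{i=0}^{t-1}P_ix^i$ with coefficients in $\mathbb F^{\theta|\Omega|b}$. The share intended for Server $l$ is $P(x_l)$.
2. The user shares each coefficient $P_i$ among the runs, using the $(\tau,\zeta)$ ramp scheme with
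$$\tau\triangleq(1-q^{\kappa+1})|\Omega|,\qquad\zeta\triangleq(1-q^z)|\Omega| .$$
Since $\tau-\zeta=\theta|\Omega|$, run $\omega$ is assigned a vector $Y_{\omega,i}\in\mathbb F^b$. Put $Q_\omega(x)\triangleq\sum_{i=0}^{t-1}Y_{\omega,i}x^i$.
3. In run $\omega$, the user applies Lemma 1 $t$ times, with fresh randomness, to deliver $Y_{\omega,0},\dots,Y_{\omega,t-1}$ to $\mathcal T_\omega$.
4. In the same run, each server $l$ that has a helper receives $Q_\omega(x_l)$ from that helper.

*Resources needed.* By (P1), (6), and $b\le\kappa nN/2$, an edge $e$ carries at most
$$|\Omega|\left(t\,n_eN+2\,\frac{n_e}{\kappa n}\,b\right)\le|\Omega|(t+1)N\,n_e$$
symbols. The rate is therefore at least $\frac{\theta(t-z)b}{(t+1)N}$, which tends to $R$ as $N\to\infty$. By (P2), each server receives at most
$$|\Omega|\left(t\left[\frac{(1-q)\kappa}{2}+1\right]nN+b\right)\tag{7}$$
symbols in total.

*Analysis of recoverability.* By (5), Server $l$ learns $Q_\omega(x_l)$ for $\tau$ values of $\omega$. By linearity, $(Q_\omega(x_l))_{\omega\in\Omega}$ is a share vector of the $(\tau,\zeta)$ scheme with secret $\sum_iP_ix_l^i=P(x_l)$. By (R1), the server computes $S_l\triangleq P(x_l)$, which has $r/(t-z)$ bits. By (R1) again, any $t$ servers recover the file.

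*Analysis of security.* Every transmitted symbol is encrypted with a fresh part of a key, so (3) holds.

*Analysis of privacy leakage.* It suffices to consider $|\mathcal U|=z$. The servers use no randomness, so the view of $\mathcal U$ is determined by the symbols that it receives. These form a linear function of the file and the user's uniform randomness. We show that for every value of the file, some value of the randomness makes this function zero. The view is then uniform on the same subspace for every file, which proves (2) with $\alpha=0$.

Fix the file, and let $\Omega_{\mathcal U}$ be the set of runs with $\mathcal U\cap\mathcal T_\omega\ne\emptyset$. By (5), $|\Omega_{\mathcal U}|=\zeta$. Choose the randomness as follows.

(a) In Step 1, use (R2) to make $P(x_l)=0$ for all $l\in\mathcal U$.

(b) In Step 2, use (R2) to make $Y_{\omega,i}=0$ for all $\omega\in\Omega_{\mathcal U}$ and all $i$. With this choice, $Y_{\omega,i}=E_\omega P_i$ for linear maps $E_\omega$ that do not depend on $i$. Hence $Q_\omega(x_l)=E_\omega P(x_l)=0$ for every $\omega\in\Omega$ and $l\in\mathcal U$.

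(c) In Step 3, for $\omega\in\Omega_{\mathcal U}$, take zero randomness. All symbols of such a run are then zero.

(d) In Step 3, for $\omega\notin\Omega_{\mathcal U}$, use (P3) to make all symbols received by $\mathcal U$ zero.

By (b), the symbols that $\mathcal U$ receives in Step 4 are zero as well. This proves the theorem for $\alpha=0$.

*Positive leakage.* Split the file into parts of $(1-\alpha)r$ and $\alpha r$ bits. Store the first part as above. With separate keys, send the second part to all servers by Lemma 1, applied with $\mathcal T=\mathcal V$ and with $0$ in place of $z$. The rate of this step approaches $\kappa n/2$. Conditions (1)–(3) hold, and the block length needed per file bit approaches $(1-\alpha)/R+2\alpha/(\kappa n)$. ∎

## IV. Extension to Unequal Keys

Suppose first that the key lengths can be chosen freely on the edges of a given graph, and that the cost is their sum. In the star network of [1], with $\alpha=0$, this cost is $L/(t-z)$ per file bit.

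**Theorem 5** (Total key length).

*(i) Let $\kappa>2z$. Suppose that each server is adjacent to the user or is joined to the user by $\kappa$ internally disjoint paths. Then arbitrarily long files can be stored, with $\alpha=0$, using at most*
$$\frac{4L}{t-z}\left(1+\frac{4t}{\kappa-2z}\right)$$
*key bits per file bit.*

*(ii) On the $2z$-connected graph $G_{2z,m}$, where $L+1=m(\max(2z,t)+1)$, every strategy with any key lengths uses at least $m(m-1)\lfloor t/(t-z)\rfloor(1-\alpha)$ key bits per file bit.*

*Proof.* For (i), assign length $\kappa$ to the edges at the user and length $1$ to all other edges. This network is $(\kappa,1)$-connected. Run the scheme of Section III-C with $q$ as in (4), and keep only the key bits that it uses. Their number equals the number of bits received by the servers. Divide (7) by the file length $(t-z)\theta|\Omega|b$. As $N\to\infty$, the quotient tends to a limit strictly below $\frac4{t-z}\big(1+\frac{2t}{\kappa/2-z}\big)$. Summing over the servers proves (i). Part (ii) is proved at the end of Appendix A. ∎

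Both parts also apply to the total communication in the private-link model of [5]. Part (i) shows that, for $\kappa\ge2z+t$, relaying costs at most $20$ times as much key as direct delivery.

Next, let the key lengths be given and arbitrary. Regard them as edge capacities. Let $\lambda_k(G)$ be the smallest maximum flow from the user to a server after at most $k$ other servers have been deleted.

**Theorem 6** (Flow bounds). *For every key network,*
$$\frac{\lambda_{2z}(G)}{8(z+2)(2z+1)}\le C(G;0,z+1,z)\le\lambda_z(G).$$
*The lower bound fails if $\lambda_{2z}$ is replaced by $\lambda_{2z-1}$, whatever positive function of $z$ is used as the constant.*

*Proof.* Multiplying all key lengths by $2z+1$ multiplies the capacity by $2z+1$. In the scaled network, give each server capacity $\lambda_{2z}(G)$. A set of servers and edges that separates the user from another server either contains at least $2z+1$ servers, or contains edges of total capacity at least $(2z+1)\lambda_{2z}(G)$. By the max-flow min-cut theorem, the scaled network is $(2z+1,\lambda_{2z}(G))$-connected. Theorem 3 and (4) now give the lower bound.

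For the upper bound, choose $l$ and $\mathcal U$ attaining $\lambda_z(G)$, with $|\mathcal U|=z$. Let $(\mathcal S,\mathcal S')$ be a minimum cut of $G-\mathcal U$ with $0\in\mathcal S$ and $l\in\mathcal S'$. Then
$$r=I(F;X_l|M,X_{\mathcal U})\le I(X_{\mathcal S};X_{\mathcal S'}|M,X_{\mathcal U})\le I(X_{\mathcal S};X_{\mathcal S'}|X_{\mathcal U})=N\lambda_z(G).$$
The second inequality is the standard fact that interactive discussion cannot increase conditional mutual information between the two sides [8].

Finally, with all key lengths equal to $n$, we have $\lambda_{2z-1}(G_{2z,m})\ge n$, while the capacity tends to zero by Theorem 1. ∎

## V. Concluding Remarks

We determined, up to an absolute constant, the storage rate that a given vertex connectivity guarantees when keys are shared only between neighbors and the coalition is passive. Below connectivity $2z+1$, no positive rate is guaranteed, even with leakage and interaction. From $2z+1$ on, the guaranteed rate is independent of the number of servers, and separating share generation from share distribution loses at most a constant factor of it.

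Theorem 4 concerns the worst network of each connectivity, and Theorem 6 leaves a gap for an individual network. Closing that gap remains open. So do the exact value of $C_\kappa^*$, constructions with short block length, and the network version of the multilevel constraint of [1].

## Appendix A: Proof of Theorem 1

The first lemma holds for any key network and any strategy.

**Lemma 2.** *Let $\mathcal V_1,\dots,\mathcal V_m$ be a partition of $\mathcal V$, and put $W_i\triangleq X_{\mathcal V_i}$. For $i\ge2$, let $J_i$ be a collection of keys on edges between $\mathcal V_{i-1}$ and $\mathcal V_i$. Let $B$ be the total number of bits in the keys that join different parts and belong to no $J_i$. Then*
$$\sum_{i=2}^m I(W_1,\dots,W_{i-1};W_i\,|\,J_i,M)\le B.$$

*Proof.* Denote the left side by $\Psi(M)$. For the empty transcript, $\Psi=B$ by independence. It therefore suffices to show that one more message cannot increase $\Psi$.

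Since $J_i$ is a function of $W_{i-1}$ and also a function of $W_i$, the $i$th term equals
$$H(W_i|M)-H(J_i|M)-H(W_i|W_1,\dots,W_{i-1},M).$$
By the chain rule,
$$\Psi(M)=\sum_{i=1}^mH(W_i|M)-\sum_{i=2}^mH(J_i|M)-H(W_1,\dots,W_m|M).$$
Let the next message $Z$ be sent by a node of $\mathcal V_j$. Then
$$
\begin{aligned}
\Psi(M)-\Psi(M,Z)
&\overset{(a)}{=}\sum_{i\ne j}I(Z;W_i|M)-\sum_{i=2}^mI(Z;J_i|M)\\
&=\sum_{i=2}^{j}\big[I(Z;W_{i-1}|M)-I(Z;J_i|M)\big]+\sum_{i=j+1}^m\big[I(Z;W_i|M)-I(Z;J_i|M)\big]\\
&\overset{(b)}{\ge}0,
\end{aligned}
$$
where

(a) holds because $Z$ is a function of $(W_j,M)$, so that $I(Z;W_j|M)=H(Z|M)=I(Z;W_1,\dots,W_m|M)$;

(b) holds by data processing in each bracket. ∎

We also use the following inequality, which is standard in secret sharing:
$$I(X;Y|Z)\ge H(F|Z)-H(F|X,Z)-H(F|Y,Z).\tag{8}$$
It follows from $I(X;F|Z)\le I(X;Y|Z)+H(F|Y,Z)$.

**Lemma 3.** *Let $\mathcal P$ and $\mathcal P'$ be disjoint sets of nodes, each containing at least $t$ servers. Let $J$ consist of the keys of $z$ disjoint edges, each joining a server of $\mathcal P$ to a server of $\mathcal P'$. Under (1) and (2),*
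$$I(X_{\mathcal P};X_{\mathcal P'}|J,M)\ge\left\lfloor\frac{t}{t-z}\right\rfloor(1-\alpha)r .$$

*Proof.* Choose distinct servers $u_1,\dots,u_t\in\mathcal P$ and $v_1,\dots,v_t\in\mathcal P'$ so that the $z$ edges are $\{u_k,v_{z+1-k}\}$ for $1\le k\le z$. Put $A_i\triangleq(X_{u_1},\dots,X_{u_i})$ and $A'_j\triangleq(X_{v_1},\dots,X_{v_j})$. By the chain rule,
$$I(A_t;A'_t|J,M)=\sum_{i=0}^{t-1}\sum_{j=0}^{t-1}\varphi(i,j),\qquad\varphi(i,j)\triangleq I(X_{u_{i+1}};X_{v_{j+1}}|A_i,A'_j,J,M)\ge0.$$
Let $g\triangleq t-z$, and let $i,j\ge0$ satisfy $i+j=z$. Then
$$
\begin{aligned}
\sum_{i'=i}^{i+g-1}\sum_{j'=j}^{j+g-1}\varphi(i',j')
&\overset{(a)}{=}I(A_{i+g};A'_{j+g}|A_i,A'_j,J,M)\\
&\overset{(b)}{\ge}H(F|A_i,A'_j,J,M)\\
&\overset{(c)}{=}H(F|A_i,A'_j,M)\\
&\overset{(d)}{\ge}(1-\alpha)r,
\end{aligned}
$$
where

(a) holds by the chain rule;

(b) holds by (8) and (1), because $(A_{i+g},A'_j)$ and $(A_i,A'_{j+g})$ each consist of the data of $t$ servers;

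(c) holds because, for each $k\le z$, either $k\le i$ or $z+1-k\le j$, so that $(A_i,A_j')$ contains $J$;

(d) holds by (2).

For $i=0,g,\dots,\lfloor z/g\rfloor g$, these squares of indices are disjoint. There are $\lfloor z/g\rfloor+1=\lfloor t/g\rfloor$ of them, which proves the lemma. ∎

*Connectivity of the ring.* Contract each clique to a point. A nonempty proper set of points that is not a circular arc is left by at least $4\lfloor\kappa/2\rfloor\ge\kappa$ edges. An arc is left by $2\lfloor\kappa/2\rfloor$ edges along the circle. If $\kappa$ is odd, it is also left by an edge between opposite points, since the arc or its complement has at most $m/2$ points. The contracted graph is thus $\kappa$-edge-connected.

Deleting fewer than $\kappa$ nodes of $G_{\kappa,m}$ leaves every clique nonempty and destroys fewer than $\kappa$ connecting edges. Hence $G_{\kappa,m}$ is $\kappa$-vertex-connected.

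*The two bounds.* Apply Lemma 2 to the cliques, with $J_i$ consisting of the keys of $z$ edges between $\mathcal V_{i-1}$ and $\mathcal V_i$. Each term of the sum is at least $I(W_{i-1};W_i|J_i,M)$, so Lemma 3 gives
$$(m-1)\left\lfloor\frac t{t-z}\right\rfloor(1-\alpha)r\le B=\left(\frac{m\kappa}2-(m-1)z\right)nN.\tag{9}$$
This is the first bound.

Now take every $J_i$ empty. Each clique contains $t$ servers, so (8), (1), and (3) give $I(W_{i-1};W_i|M)\ge H(F|M)=r$. Lemma 2 yields $(m-1)r\le m\kappa nN/2$, which is the second bound. ∎

*Proof of Theorem 5(ii).* Let $\kappa=2z$, with arbitrary key lengths. The inequality in (9) still holds, and $B$ is the number of key bits between $\mathcal V_m$ and $\mathcal V_1$. Lemmas 2 and 3 do not depend on which clique contains the user, so the numbering can start at any clique. Summing over the $m$ choices proves the claim. ∎

## Appendix B: Proof of Theorem 2

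Number the nodes $0,1,\dots,L$ along the cycle. Apply Lemma 2 to the singletons in this order, conditioning the term of Server $l$ on the key $K_{\{l-1,l\}}$. Only the edge $\{L,0\}$ is left over, so $B=nN$. For $2\le l\le L$, the chain rule, (1), and (2) give
$$I(X_0,\dots,X_{l-1};X_l|K_{\{l-1,l\}},M)\ge I(F;X_l|X_{l-1},M)=r.$$
Hence $(L-1)r\le nN$.

For achievability, form $(2,1)$ ramp shares of one symbol. Send the shares of Servers $1$ and $L$ directly. Split each other share into two additive pieces, using fresh randomness, and send one piece each way around the cycle. A server sees its own share and at most one piece of each other share, so it learns nothing about the file. Each edge carries at most $L-1$ symbols. ∎

## Appendix C: Proof of Lemma 1

Call the nodes of $\mathcal T$ *terminals*. We may assume $|\mathcal T|\ge2$. We use two published results.

- **Reduction lemma** [14], [15]. Suppose that every two terminals of a graph are joined by $k$ paths that share no edge and no non-terminal vertex. Then, for each edge between two non-terminals, either deleting it or contracting it preserves this property.
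- **Linear multicast theorem** [18]. In a directed acyclic network with integer capacities, suppose that the source has a flow of integer value $a$ to each sink. Then, over any field with more elements than there are sinks, a linear code delivers the same $a$ symbols to all sinks.

A set $\mathcal S$ *splits* another set if it contains some but not all of that set's elements.

**Lemma 4.** *There are connected subgraphs $G_1,\dots,G_p$ of $G$, with terminal sets $\mathcal T_1,\dots,\mathcal T_p$ of size at least two, such that:*

- *each edge $e$ lies in at most $n_e$ of the subgraphs;*
- *each non-terminal lies in at most $n$ of the subgraphs;*
- *each nonempty $\mathcal S\subseteq\mathcal T\setminus\{0\}$ splits at least $\kappa n$ of the sets $\mathcal T_j$.*

*Proof.* Form a graph $H$ with one copy of each terminal and $n$ copies of each non-terminal. For each edge $e$, add $n_e$ new non-terminal vertices, each adjacent to all copies of both ends of $e$.

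The paths of Definition 4 lift to $\kappa n$ paths from the user to any other terminal, with no edge or non-terminal vertex in common. Any set of edges and non-terminals that separates two terminals also separates one of them from the user. By Menger's theorem, the hypothesis of the reduction lemma therefore holds with $k=\kappa n$.

Apply that lemma until no two non-terminals are adjacent. The remaining non-terminals correspond to disjoint connected sets $D_1,D_2,\dots$ of non-terminals of $H$. Let $\mathcal T_j$ be the set of terminals adjacent to $D_j$, and discard the indices with $|\mathcal T_j|<2$. No two terminals are adjacent, so each path from $0$ to $\mathcal S$ in the reduced graph passes through some $D_j$ with $\mathcal T_j$ split by $\mathcal S$. Hence at least $\kappa n$ of the sets $\mathcal T_j$ are split.

Let the nodes of $G_j$ be those of $\mathcal T_j$ and the non-terminals having a copy in $D_j$. Let its edges be the edges between these nodes that have one of their new vertices in $D_j$. Walks through $D_j$ project to walks in $G_j$, so $G_j$ is connected. The two multiplicity bounds hold because the sets $D_j$ are disjoint. ∎

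The next lemma is a fractional form of hypergraph orientation [16]. We include a proof.

**Lemma 5.** *There are rational numbers $x_{j,u}\ge0$, for $u\in\mathcal T_j$, with $\sum_{u\in\mathcal T_j}x_{j,u}=1$ for each $j$, such that every nonempty $\mathcal S\subseteq\mathcal T\setminus\{0\}$ satisfies*
$$d_x(\mathcal S)\triangleq\sum_{j:\ \mathcal T_j\cap\mathcal S\ne\emptyset}\ \sum_{u\in\mathcal T_j\setminus\mathcal S}x_{j,u}\ \ge\ \frac{\kappa n}2 .$$

*Proof.* By linear programming duality,
$$\max_x\min_{\mathcal S}d_x(\mathcal S)=\min_\mu\max_x\mathbb E_\mu\, d_x(\mathcal S),$$
where $\mu$ ranges over distributions on the nonempty subsets of $\mathcal T\setminus\{0\}$. The left side is attained at a rational $x$. Among the minimizers $\mu$, choose one that maximizes $\mathbb E_\mu|\mathcal S|^2$.

The coefficient of $x_{j,u}$ in $d_x(\mathcal S)$ is $\mathbf 1[\mathcal T_j\cap\mathcal S\ne\emptyset]-\mathbf 1[u\in\mathcal S]$, which is submodular in $\mathcal S$. Suppose that two sets in the support of $\mu$ intersect and are not nested. Moving equal mass from them to their intersection and their union does not increase $\mathbb E_\mu d_x$ for any $x$, but it increases $\mathbb E_\mu|\mathcal S|^2$. This is impossible, so any two sets in the support are nested or disjoint.

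Fix $j$ and a terminal $u\in\mathcal T_j$. The sets in the support that split $\mathcal T_j$ and contain $u$ form a chain. Choose $u'\in\mathcal T_j$ outside the largest of them, or arbitrarily if the chain is empty. No splitting set in the support contains both $u$ and $u'$. One of these two terminals therefore lies outside splitting sets of total mass at least $\frac12\mathbb P_\mu[\mathcal S\text{ splits }\mathcal T_j]$. Give that terminal weight $1$ in $\mathcal T_j$.

Doing this for every $j$ and applying Lemma 4, we obtain
$$\mathbb E_\mu d_x(\mathcal S)\ge\frac12\sum_j\mathbb P_\mu[\mathcal S\text{ splits }\mathcal T_j]\ge\frac{\kappa n}2 .\qquad∎$$

*The multicast code.* Let $N_0$ be an even common denominator of the numbers $x_{j,u}$, over all choices of $\mathcal T$. The protocol has $N/N_0$ rounds. In each round, each terminal $u\in\mathcal T_j$ emits $N_0x_{j,u}$ symbols, which are forwarded unchanged along a spanning tree of $G_j$. Each $G_j$ thus carries $N$ symbols in all. By Lemma 4, (P1) holds and each non-terminal receives at most $nN$ symbols.

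Represent one round by a directed graph with an auxiliary vertex for each pair $(j,u)$. This vertex has an incoming arc of capacity $N_0x_{j,u}$ from $u$, and outgoing arcs of unlimited capacity to all of $\mathcal T_j$. By Lemma 5, this graph has a flow of value $N_0\kappa n/2$ from the user to each other terminal. The flow decomposes into simple unit paths, each passing through at most $L$ auxiliary vertices.

Now unroll the rounds into an acyclic network in which terminals retain what they have received. Start a copy of each path in each of the first $N/N_0-L$ rounds, and advance it through one auxiliary vertex per round. This respects the capacities and gives each terminal a flow of value
$$a\triangleq\kappa n(N-LN_0)/2 .$$

By the linear multicast theorem, the emitted symbols can be chosen so that every terminal recovers a vector $Y\in\mathbb F^a$ held by the user. Any coding at an auxiliary vertex can be done by its receivers instead. Finally, omit each transmission whose value the receiver can already compute. The user then receives nothing, and no server receives more than $a$ symbols. This proves (P2).

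*Privacy.* We use the coset construction of [19]. Note that $b=a-znN$. A set $\mathcal U$ of $z$ non-terminals receives at most $znN$ linear functions of $Y$, so these functions all vanish on some subspace $Z_{\mathcal U}$ of dimension $b$.

There are at most $2^L<|\mathbb F|$ such sets $\mathcal U$, and fewer than $|\mathbb F|$ proper subspaces cannot cover $\mathbb F^a$. We can therefore build, one vector at a time, a subspace $K$ of dimension $a-b$ that is complementary to every $Z_{\mathcal U}$.

Identify the message space with a fixed complement of $K$. To send a message $y$, the user multicasts $Y=y+k$, with $k$ uniform in $K$. Every terminal recovers $y$. Every coset $y+K$ meets every $Z_{\mathcal U}$, which proves (P3). ∎
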